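\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{float}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}{Example}[section]
\newtheorem{rem}[dfn]{Remark}

\newcommand{\res}{\operatorname{res}}
\newcommand{\NC}{\mathcal{N}_C}
\allowdisplaybreaks

\title{The Number of Projections Needed to Solve a Uniformly Continuous Monotone Variational Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We determine how accurately a monotone variational inequality in an infinite-dimensional Hilbert space can be solved with $N$ projections onto the feasible set, when evaluations of the operator are not counted. Suppose that the operator has a concave modulus of continuity $\omega$ and that a solution lies within distance $D$ of the starting point. The smallest residual that a deterministic method can guarantee at a feasible point is, up to absolute constants,
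$$
\frac1N\Big(\int_0^N s^{-1/3}\,\omega(De^{-s})^{2/3}\,ds\Big)^{3/2}.
$$
In particular, the rate $1/N$ of the Lipschitz case holds for every H\"older operator, and even for the moduli $(\log 1/t)^{-p}$ with $p>1$. At $p=1$ the optimal rate is $(\log N)^{3/2}/N$. The upper bound is attained by a new anchored projection-type method. The lower bound holds even for affine feasible sets and an operator known in advance. We also show that line searches along feasible directions cannot attain the optimal rate for any H\"older exponent below one.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

We begin with the class of operators to be studied. Throughout, $H$ is a real Hilbert space.

\begin{dfn}
A {\em modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A mapping $F:H\to H$
\begin{itemize}
\item[{\rm(a)}] is {\em monotone} if $\langle F(x)-F(y),x-y\rangle\ge0$ whenever $x,y\in H$;
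\item[{\rm(b)}] {\em has modulus} $\omega$ if $\|F(x)-F(y)\|\le\omega(\|x-y\|)$ whenever $x,y\in H$.
\end{itemize}
\end{dfn}

\noindent
Every uniformly continuous mapping on $H$ has a modulus in this sense. Given a nonempty closed convex set $C\subseteq H$, the problem VI$(F,C)$ asks for a point $x\in C$ with
\begin{equation}\label{VI}
\langle F(x),y-x\rangle\ge0\qquad\forall y\in C.
\end{equation}
We write SOL for its solution set and $\NC(x)$ for the normal cone of $C$ at $x$. The error of a point is measured by its {\em residual}
$$
\res(x):=\min_{b\in\NC(x)}\|F(x)+b\|\quad(x\in C),\qquad \res(x):=+\infty\quad(x\notin C).
$$

\noindent
In many problems the projection $P_C$ costs far more than an evaluation of $F$, and a long line of methods tries to use it sparingly. The extragradient method \cite{Korpelevich} projects twice per iteration. The subgradient extragradient method \cite{Censor} replaces one of these projections by a projection onto a half-space. Iusem and Svaiter \cite{Iusem} and Solodov and Svaiter \cite{Solodov} find the step-size by searching along a segment, which needs no extra projections and no Lipschitz constant. Shehu, Iyiola, Li and Dong \cite{Shehu} add an inertial step to such a search. For a uniformly continuous monotone $F$ and a closed affine $C$, they study weak convergence and give an $O(1/n)$ estimate for the smallest squared step length.\\

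\noindent
These works reduce the number of projections per iteration. The underlying question is how many projections are needed in total to reach a given residual.\\

\noindent
For $L$-Lipschitz operators, anchored methods reach a residual of order $LD/N$ in $N$ iterations, where $D$ is the initial distance to SOL \cite{Diakonikolas,YoonRyu,Cai}. For $\nu$-H\"older operators, extragradient methods reach $O(N^{-\nu/2})$ \cite{DangLan}; see \cite{CN,CRSN} for recent work on this class. Projection-efficient and sliding methods \cite{Thekumparampil,LanOuyang} count two oracles separately, but they bound an objective value or a weak gap. The accelerated Douglas--Rachford method \cite{Kim} needs no smoothness. With $N$ projections it finds $y\in H$, $z\in C$ and $b\in\NC(z)$ such that
$$
\|y-z\|=O(D/N),\qquad \|F(y)+b\|=O(\omega(D)/N).
$$
However, $y$ is infeasible, and at the feasible point $z$ this gives only $\res(z)=O(\omega(D/N))$. That is $N^{-\nu}$ for H\"older operators, and a power of $1/\log N$ for logarithmic moduli.\\

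\noindent
This paper answers the question for every modulus. By an {\em $N$-projection method} we mean a deterministic procedure that receives $x_0$, $\omega$ and $D$, makes at most $N$ calls to $P_C$ and finitely many calls to $F$, all chosen adaptively, and returns a point. Let $R_N(\omega,D)$ be the infimum over these methods of the worst-case residual of the returned point. The worst case is taken over all monotone $F$ with modulus $\omega$ and all closed convex $C$ for which ${\rm dist}(x_0,\text{SOL})\le D$. For infinite-dimensional $H$ we prove that
\begin{equation}\label{main}
R_N(\omega,D)\asymp\frac{\Omega_N}{N},\qquad
\Omega_N:=\Big(\int_0^N s^{-1/3}\,\omega(De^{-s})^{2/3}\,ds\Big)^{3/2},
\end{equation}
with constants that do not depend on $\omega$, $D$ or $N$. Thus the rate $1/N$ survives far beyond Lipschitz continuity, and \eqref{main} says exactly where it ends. We also prove that searches along feasible directions cannot do better than a constant times $\omega(D/\sqrt N)/\sqrt N$, however many values of $F$ they use.\\

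\noindent
Section~\ref{Sec:Prelims} collects elementary facts. The method is described in Section~\ref{Sec:Method} and analysed in Section~\ref{Sec:Convergence}. Section~\ref{Sec:Rate} proves the lower bounds, Section~\ref{Sec:Examples} evaluates \eqref{main} for the usual moduli, and Section~\ref{Sec:Final} discusses what remains open.

\section{Preliminaries}\label{Sec:Prelims}

The following facts can be found in \cite{BC}. The projection $P_C$ is nonexpansive, and
\begin{equation}\label{proj}
z=P_C(w)\iff z\in C\ \text{ and }\ w-z\in\NC(z).
\end{equation}
The operator $\NC$ is monotone, and $x\in\text{SOL}$ if and only if $0\in F(x)+\NC(x)$. A variational inequality with a continuous monotone operator has a solution if the feasible set is bounded. It has exactly one solution if the operator is strongly monotone.

For $x\in C$ and $b\in\NC(x)$ we have $x=P_C(x+b)$. Hence
$$
\|x-P_C(x-F(x))\|\le\res(x),
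$$
with equality when $C$ is affine. Our lower bound in \eqref{main} uses affine sets, so \eqref{main} also holds for the natural residual of \cite{Shehu} at feasible points.

Every modulus satisfies, by concavity and monotonicity,
\begin{equation}\label{conc}
\omega(\rho)\min\{1,t/\rho\}\le\omega(t)\le\omega(\rho)\max\{1,t/\rho\}\qquad(t\ge0,\ \rho>0).
\end{equation}
We shall use $\Omega_N$ in the following discrete form.

\begin{lem}\label{Lem:sum}
For every $\kappa>0$ and $N\ge1$,
$$
\sum_{l\ge0:\ 2^l\le N}\big(2^l\omega(De^{-\kappa2^l})\big)^{2/3}\asymp\Omega_N^{2/3},
$$
with constants depending only on $\kappa$.
\end{lem}

\begin{proof}
Put $f(s):=\omega(De^{-s})^{2/3}$ and $J(T):=\int_0^Ts^{-1/3}f(s)\,ds$. The function $f$ is nonincreasing, so $J(T)\le J(\lambda T)\le\lambda^{2/3}J(T)$ for $\lambda\ge1$. Up to constants, the $l$-th term of the sum is at most the integral over $[\kappa2^{l-1},\kappa2^l]$ and at least the integral over $[\kappa2^l,\kappa2^{l+1}]$. By \eqref{conc}, $f(0)\le e^{\kappa}f(\kappa)$, so the term $l=0$ also dominates $J(\kappa)$. The sum is therefore comparable to $J(\kappa N)$, and hence to $J(N)$.
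\end{proof}

\noindent
The lower bound needs a bounded monotone mapping that is a pure rotation near the origin. We construct it in the Appendix.

\begin{lem}\label{Lem:Phi}
Let $X$ be a complex Hilbert space, regarded as a real one. There is a function $\chi:[0,\infty)\to\mathbb C$ such that $\Phi(w):=\chi(\|w\|)w$ is monotone on $X$ and
\begin{itemize}
\item[{\rm(a)}] $\|\Phi(w)-\Phi(w')\|\le5\min\{1,\|w-w'\|\}$ for all $w,w'\in X$;
\item[{\rm(b)}] $\Phi(w)=\mathrm{i}w$ whenever $\|\Phi(w)\|<1$.
\end{itemize}
\end{lem}

\section{Anchored Projection-type Method}\label{Sec:Method}

The following hypotheses are in force in this section and the next.

\begin{asm}\label{Ass:VI}
The data of the problem satisfy:
\begin{itemize}
\item[{\rm(a)}] $C\subseteq H$ is nonempty, closed and convex.
\item[{\rm(b)}] $F:H\to H$ is monotone and has modulus $\omega$.
\item[{\rm(c)}] There is $x^*\in\text{SOL}$ with $\|x_0-x^*\|\le D$.
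\end{itemize}
\end{asm}

\begin{asm}\label{Ass:Par}
The number $\varepsilon>0$ and the integers $n_1,\dots,n_K$ satisfy:
\begin{itemize}
\item[{\rm(a)}] $n_K=2$, and $n_k-n_{k+1}\in\{0,1\}$ for $k<K$.
\item[{\rm(b)}] $\omega(\rho_k)\le\varepsilon n_k/6$ for $1\le k\le K$, where $\rho_k:=D\prod_{i<k}(1-1/n_i)$.
\end{itemize}
\end{asm}

\noindent
Put $S_k:=\varepsilon/\rho_k$ for $1\le k\le K+1$. For $1\le k\le K$ define
\begin{equation}\label{par}
\mu_k:=S_{k+1}-S_k=\frac{S_{k+1}}{n_k},\qquad
h_k:=\frac{4S_k^2-S_{k+1}^2}{4\mu_k},\qquad
\tau_k:=\frac{3S_{k+1}^2}{4\mu_k}.
\end{equation}
Since $n_k\ge2$, we have $h_k\ge0$. Also $S_{K+1}=2S_K$, so $h_K=0$.

\begin{algorithm}[H]
\caption{Anchored Projection-type Method}\label{Alg}
\begin{algorithmic}[1]
\State Take $\varepsilon$ and $n_1,\dots,n_K$ as in Assumption~\ref{Ass:Par}. Put $\delta:=\varepsilon/(4K)$, $y_1:=c_1:=x_0$ and $k:=1$.
\State Compute
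\begin{equation}\label{stepz}
z_k:=P_C\Big(\frac{h_ky_k+S_kc_k-F(y_k)}{h_k+S_k}\Big).
\end{equation}
If $k=K$, return $z_K$.
\State Using only values of $F$, find $y_{k+1}\in H$ with
\begin{equation}\label{stepy}
\|\tau_k(y_{k+1}-z_k)+F(y_{k+1})-F(y_k)\|\le\delta.
\end{equation}
\State Move the anchor: $c_{k+1}:=c_k+(z_k-c_k)/n_k$.
\State Increase $k$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{rem}
(a) The method makes exactly $K$ projections. The number $\rho_k$ is the spatial scale at which iteration $k$ works. About $n_k$ iterations are spent on each halving of this scale.

\noindent(b) With $z_0:=x_0$, induction gives $S_k(c_k-z_{k-1})=-\sum_{1\le i<k}S_i(z_i-z_{i-1})$. The anchor therefore acts as an inertial term with long memory and negative sign.

\noindent(c) Steps 2 and 3 are a variant of Douglas--Rachford splitting \cite{LM}, with varying steps in the spirit of \cite{CP}. Adding ever stronger regularizers centred at past iterates is the recursive regularization of Allen-Zhu \cite{AZ}, which was used for saddle problems in \cite{ChenLuo}. Comparing all iterates with the last one is an idea from \cite{KF,YKSR}. What is new is an estimate, Lemma~\ref{Lem:key}, in which no error accumulates while $n_k$ stays constant, however many scales are crossed.\hfill$\Diamond$
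\end{rem}

\begin{lem}
Step 3 can be carried out with finitely many evaluations of $F$.
\end{lem}

\begin{proof}
The mapping $G(y):=\tau_k(y-z_k)+F(y)-F(y_k)$ is continuous and $\tau_k$-strongly monotone, so it has a zero $\bar y$. Define $d_0>0$ by $\tau_kd_0+\omega(d_0)=\delta$, and put $\sigma:=\tau_kd_0^2/\delta$.

Suppose that $\|G(y)\|>\delta$. Then $d:=\|y-\bar y\|>d_0$, and \eqref{conc} gives $\|G(y)\|\le\delta d/d_0$. Hence $\langle G(y),y-\bar y\rangle\ge\tau_kd^2\ge\sigma\|G(y)\|$. The update $y\leftarrow y-\sigma G(y)/\|G(y)\|$ therefore lowers $d^2$ by at least $\sigma^2$. This can happen only finitely often.
\end{proof}

\section{Convergence Analysis}\label{Sec:Convergence}

By \eqref{proj} and \eqref{stepz},
$$
b_k:=h_k(y_k-z_k)+S_k(c_k-z_k)-F(y_k)\in\NC(z_k).
$$
We estimate $v:=F(z_K)+b_K$, which satisfies $\res(z_K)\le\|v\|$. All quantities are measured from the final point:
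$$
Y_k:=y_k-z_K,\qquad Z_k:=z_k-z_K,\qquad A_k:=F(y_k)-F(z_K),
$$
$$
U_k:=v+S_k(z_K-c_k),\qquad \Psi_k:=\tfrac34S_k^2\|Y_k\|^2-\|U_k\|^2.
$$
Since $S_{k+1}c_{k+1}=S_kc_k+\mu_kz_k$, these definitions give
\begin{equation}\label{ident}
U_{k+1}=U_k-\mu_kZ_k,\qquad b_k-b_K=h_k(Y_k-Z_k)-S_kZ_k-A_k-U_k.
\end{equation}
Finally, put
$$
\beta_0:=0,\qquad \beta_k:=\frac{\mu_k}{\tau_k}=\frac4{3n_k^2}\quad(1\le k<K),\qquad \beta_K:=1.
$$
By Assumption~\ref{Ass:Par}(a), this sequence is nondecreasing and
\begin{equation}\label{beta}
\beta_k\le\frac4{n_k^2}\quad(1\le k\le K),\qquad \beta_k-\beta_{k-1}\le\frac8{n_k^3}\quad(2\le k\le K).
\end{equation}
We start with the effect of a single iteration.

\begin{lem}\label{Lem:step}
For $1\le k<K$,
$$
\Psi_{k+1}-\Psi_k+\tfrac14(S_{k+1}^2-S_k^2)\|Y_k\|^2\le\beta_k\big(\|A_k\|^2-\|A_{k+1}\|^2\big)+e_k,
$$
where $e_k:=2\delta\big(\mu_k\|Y_{k+1}\|+\beta_k\|A_{k+1}\|\big)$.
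\end{lem}

\begin{proof}
Monotonicity of $\NC$ gives $\langle b_k-b_K,Z_k\rangle\ge0$. By \eqref{ident}, this reads
$$
\langle A_k,Z_k\rangle\le h_k\langle Y_k-Z_k,Z_k\rangle-S_k\|Z_k\|^2-\langle U_k,Z_k\rangle.
$$
Multiply by $2\mu_k$ and use the three relations
\begin{align*}
2\langle Y_k-Z_k,Z_k\rangle&\le\|Y_k\|^2-\|Z_k\|^2,\\
-2\mu_k\langle U_k,Z_k\rangle&=\|U_{k+1}\|^2-\|U_k\|^2-\mu_k^2\|Z_k\|^2,\\
\mu_kh_k+2\mu_kS_k+\mu_k^2&=\tfrac34S_{k+1}^2=\mu_k\tau_k.
\end{align*}
The result is
\begin{equation}\label{s1}
\mu_k\tau_k\|Z_k\|^2+2\mu_k\langle A_k,Z_k\rangle\le\mu_kh_k\|Y_k\|^2+\|U_{k+1}\|^2-\|U_k\|^2.
\end{equation}

By \eqref{stepy}, the vectors $\tau_kY_{k+1}+A_{k+1}$ and $\tau_kZ_k+A_k$ are at distance at most $\delta$. Monotonicity of $F$ gives $\langle A_{k+1},Y_{k+1}\rangle\ge0$. Therefore
$$
\tau_k^2\|Y_{k+1}\|^2+\|A_{k+1}\|^2\le\|\tau_kZ_k+A_k\|^2+2\delta\big(\tau_k\|Y_{k+1}\|+\|A_{k+1}\|\big).
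$$
Multiplying by $\beta_k=\mu_k/\tau_k$ and inserting \eqref{s1}, we obtain
\begin{align*}
\tfrac34S_{k+1}^2\|Y_{k+1}\|^2+\beta_k\|A_{k+1}\|^2
\le{}&\mu_kh_k\|Y_k\|^2+\beta_k\|A_k\|^2\\
&+\|U_{k+1}\|^2-\|U_k\|^2+e_k.
\end{align*}
This is the claim, because $\mu_kh_k=\frac34S_k^2-\frac14(S_{k+1}^2-S_k^2)$.
\end{proof}

\noindent
Summing these inequalities gives the central estimate. Apart from the first and last terms, the modulus enters it only at the indices where $n_k$ drops.

\begin{lem}\label{Lem:key}
Under Assumptions~\ref{Ass:VI} and \ref{Ass:Par},
$$
\|v\|^2-2\varepsilon\|v\|\le\frac{\varepsilon^2}2+\sum_{k=1}^K(\beta_k-\beta_{k-1})\,\omega(\rho_k)^2.
$$
In particular, $\res(z_K)\le3\varepsilon$ if the sum is at most $\varepsilon^2$.
\end{lem}

\begin{proof}
We first treat the two ends of the sequence $\Psi_k$. Since $h_K=0$ and $Z_K=0$, \eqref{ident} gives $U_K=-A_K$. Together with $S_{K+1}=2S_K$, this yields
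$$
\Psi_K=\tfrac14(S_{K+1}^2-S_K^2)\|Y_K\|^2-\|A_K\|^2.
$$
Monotonicity of $F+\NC$ gives $\langle v,z_K-x^*\rangle\ge0$, so $\langle v,Y_1\rangle\le D\|v\|$. As $U_1=v-S_1Y_1$ and $S_1D=\varepsilon$, we get
$$
-\Psi_1\ge\|v\|^2-2\varepsilon\|v\|+\tfrac14S_1^2\|Y_1\|^2.
$$
Write $X_k:=S_k\|Y_k\|$, and note that $S_{k+1}^2-S_k^2\ge2S_k^2/n_k$. Summing Lemma~\ref{Lem:step} over $k<K$ now gives
\begin{equation}\label{s2}
\|v\|^2-2\varepsilon\|v\|+\frac{X_1^2}4+\sum_{k=1}^K\frac{X_k^2}{2n_k}
\le\sum_{k=1}^K(\beta_k-\beta_{k-1})\|A_k\|^2+\sum_{k<K}e_k.
\end{equation}

Next we bound the right-hand side. We have $\|A_k\|\le\omega(\|Y_k\|)$ and $\|Y_k\|/\rho_k=X_k/\varepsilon$. By \eqref{conc} and Assumption~\ref{Ass:Par}(b),
\begin{equation}\label{s3}
\|A_k\|\le\max\{\omega(\rho_k),\,n_kX_k/6\}\le n_k(\varepsilon+X_k)/6.
\end{equation}
The first inequality in \eqref{s3} and \eqref{beta} show that
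$$
\sum_{k=1}^K(\beta_k-\beta_{k-1})\|A_k\|^2
\le\sum_{k=1}^K(\beta_k-\beta_{k-1})\omega(\rho_k)^2+\frac{X_1^2}9+\sum_{k=2}^K\frac{2X_k^2}{9n_k}.
$$
The second inequality in \eqref{s3} and $2\le n_{k+1}\le n_k$ show that
$$
e_k\le\frac{\delta(\varepsilon+3X_{k+1})}{n_k}\le\frac{X_{k+1}^2}{4n_{k+1}}+\frac{\delta\varepsilon+9\delta^2}2.
$$
Since $\frac29+\frac14<\frac12$, the left-hand side of \eqref{s2} absorbs all the terms containing $X_k$. Finally, $K(\delta\varepsilon+9\delta^2)/2\le\varepsilon^2/2$ because $\delta=\varepsilon/(4K)$.
\end{proof}

\noindent
It remains to distribute the projections among the scales.

\begin{thm}\label{Thm:upper}
For every $N\ge1$ there are parameters with $K\le N$, depending only on $\omega$, $D$ and $N$, such that under Assumption~\ref{Ass:VI} the output of Algorithm~\ref{Alg} satisfies
$$
\res(z_K)\le M_0\,\frac{\Omega_N}{N}.
$$
Here $M_0$ is an absolute constant.
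\end{thm}

\begin{proof}
If $N<16$, take $K=1$ and $\varepsilon=3\omega(D)$. Lemma~\ref{Lem:key} gives $\res(z_1)\le9\omega(D)$. This suffices, since $\Omega_N\ge\Omega_1\ge\omega(D)/e$.

Let $N\ge16$, and define $m\ge0$ by $2^m\le N/16<2^{m+1}$. Put $\omega_l:=\omega(De^{1-2^l})$ and, for $0\le l\le m$,
$$
\Gamma:=\sum_{l=0}^m(2^l\omega_l)^{2/3},\qquad
\pi_l:=\frac{(2^l\omega_l)^{2/3}}{\Gamma},\qquad
p_l:=2+\Big\lfloor\frac{N\pi_l}{2^{l+2}}\Big\rfloor.
$$
Set $p_{m+1}:=2$. The sequence $p_l$ is nonincreasing.

Write down the list $p_0,p_0-1,\dots,2$. For each $l\le m$, insert a block of $2^lp_l$ further copies of $p_l$, keeping the list nonincreasing. Call the result $n_1,\dots,n_K$. It satisfies Assumption~\ref{Ass:Par}(a), and
$$
K\le2\sum_{l=0}^m2^lp_l\le2\Big(2^{m+2}+\frac N4\Big)\le N.
$$

Define $E>0$ by $E^2:=\sum_{l=0}^{m+1}\omega_l^2/p_l^2$, and take $\varepsilon:=6E$. For $l\le m$ we have $\omega_l^2/p_l^2\le16\Gamma^3\pi_l/N^2$. Also $\omega_{m+1}\le\omega_m\le2^{-m}\Gamma^{3/2}\le32\Gamma^{3/2}/N$. Hence
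\begin{equation}\label{E}
E^2\le272\,\Gamma^3/N^2.
\end{equation}

Given $k$, let $l=l(k)$ be the smallest index in $\{0,\dots,m+1\}$ with $p_l\le n_k$. The blocks $0,\dots,l-1$ all precede position $k$. Block $i$ multiplies the scale by $(1-1/p_i)^{2^ip_i}\le e^{-2^i}$. Thus $\rho_k\le De^{1-2^l}$, and
$$
\omega(\rho_k)\le\omega_l\le Ep_l\le\varepsilon n_k/6.
$$
This is Assumption~\ref{Ass:Par}(b).

The indices $k$ with $l(k)=l$ form an interval. By \eqref{beta}, the increments $\beta_k-\beta_{k-1}$ over this interval add up to at most $4/p_l^2$. The sum in Lemma~\ref{Lem:key} is therefore at most $4E^2\le\varepsilon^2$, and \eqref{E} gives
$$
\res(z_K)\le18E\le300\,\Gamma^{3/2}/N.
$$
Since $\omega_l\le e\,\omega(De^{-2^l})$, Lemma~\ref{Lem:sum} with $\kappa=1$ completes the proof.
\end{proof}

\section{Optimal Rate of Convergence}\label{Sec:Rate}

We now show that Theorem~\ref{Thm:upper} cannot be improved for any modulus. In this section $H$ is infinite-dimensional and $x_0=0$. It is enough to work in a separable subspace of $H$: on its orthogonal complement, let $F$ vanish and impose no constraint.

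We use two classical devices, geometric chains \cite{Nesterov} and adaptively chosen rotations \cite{Nemirovsky,OX}. The hard problem has one level for each group of scales. In a direct sum of such levels, a single projection could make progress on all of them at once. We prevent this by letting the variables of the coarser levels generate the right-hand sides of the finer ones.\\

\noindent
{\bf Parameters.} Fix $\omega$, $D$ and $N$; the notation below is independent of Sections~\ref{Sec:Method} and \ref{Sec:Convergence}. Put $m:=\lfloor\log_2N\rfloor+1$, $T:=16N$ and $\rho_l:=D\,64^{-2^l}$ for $0\le l\le m$. Let $\omega_l:=\omega(\rho_l)$ for $l\le m$, and $\omega_{m+1}:=0$. For $1\le l\le m$ define
$$
g_l:=\frac18\sqrt{\omega_l^2-\omega_{l+1}^2},\qquad
\Gamma:=\sum_{l=1}^m(2^lg_l)^{2/3},\qquad
\pi_l:=\frac{(2^lg_l)^{2/3}}\Gamma,
$$
$$
n_l:=2+\Big\lfloor\frac{2T\pi_l}{2^l}\Big\rfloor,\qquad
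q_l:=1-\frac1{n_l},\qquad
\eta_l:=2^{-l}\sqrt{1-q_l^2}.
$$
We have $\omega_l^{2/3}\le4\sum_{j\ge l}g_j^{2/3}$, and so $\sum_{l=1}^m(2^l\omega_l)^{2/3}\le11\,\Gamma$. Lemma~\ref{Lem:sum} with $\kappa=2\log64$ then gives an absolute constant $c>0$ such that
\begin{equation}\label{Gam}
\Gamma^{3/2}\ge c\,\Omega_N.
\end{equation}

\noindent
{\bf The tree.} Start with a root $o$ of level $0$. For $l=1,\dots,m$ in turn, attach to every node $a$ of level less than $l$ an infinite path
$$
a\to(a,l,0)\to(a,l,1)\to\cdots
$$
of new nodes of level $l$. Give the node $i=(a,l,j)$ the weight $w_i:=\eta_l$ if $j=0$, and $w_i:=q_l$ otherwise. Let $i^-$ be the parent of $i$. The {\em depth} of a node is its distance from the root. Let $I$ be the countable set of non-root nodes, and $I_l$ the set of nodes of level $l$. For $u\in\ell^2(I)$, write $u^l$ for its restriction to $I_l$.\\

\noindent
{\bf The problem.} Take $H=\ell^2(I)^3$, with elements $(x,u,y)$. Let $C$ consist of the points with $y$ arbitrary and
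\begin{equation}\label{defC}
x_i=\xi_i+w_i\xi_{i^-},\qquad u_i=\xi_i-w_i\xi_{i^-}\qquad(i\in I)
\end{equation}
for some $\xi\in\ell^2(I)$, where $\xi_o:=D/2$ is fixed. With $\Phi$ as in Lemma~\ref{Lem:Phi}, define $F(x,u,y):=(0,\varphi,\psi)$ by
\begin{equation}\label{defF}
\varphi^l+\mathrm{i}\psi^l:=g_l\,\Phi\Big(\frac{u^l+\mathrm{i}y^l}{\rho_l}\Big)\qquad(1\le l\le m).
\end{equation}

Define $W$ on $\ell^2(I)$ by $(W\zeta)_i:=w_i\zeta_{i^-}$, with $\zeta_o:=0$. Each node has one parent, so $W^*W$ is diagonal. Its entries are at most $1+\sum_l4^{-l}\le\frac43$. The set $C$ is closed and affine, with direction space
$$
C_0=\{(\zeta+W\zeta,\ \zeta-W\zeta,\ y):\ \zeta,y\in\ell^2(I)\}.
$$
The Gram operator of the map $\zeta\mapsto(\zeta+W\zeta,\zeta-W\zeta)$ is the diagonal operator $Q:=2({\rm Id}+W^*W)$, whose entries lie in $[2,5]$. Consequently
\begin{equation}\label{P0}
\begin{gathered}
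P_{C_0}(x,u,y)=(\zeta+W\zeta,\ \zeta-W\zeta,\ y),\\
\text{where }\ \zeta=Q^{-1}\big(x+u+W^*(x-u)\big).
\end{gathered}
\end{equation}

\begin{lem}\label{Lem:adm}
The problem \eqref{defC}--\eqref{defF} satisfies Assumption~\ref{Ass:VI}.
\end{lem}

\begin{proof}
The mapping $F$ is monotone because $\Phi$ is. Take two points at distance $t>0$, and let $t_l$ be the distance between their components $(u^l,y^l)$. By Lemma~\ref{Lem:Phi}(a), the squared distance between their images is at most
$$
25\sum_{l:\ \rho_l\le t}g_l^2+25\sum_{l:\ \rho_l>t}\frac{g_l^2t_l^2}{\rho_l^2}.
$$
The first sum telescopes to at most $\omega(t)^2/64$. In the second, $g_l/\rho_l\le\omega(t)/(8t)$ by \eqref{conc}, and $\sum_lt_l^2\le t^2$. So this sum is also at most $\omega(t)^2/64$, and $F$ has modulus $\omega$.

Define $\xi$ recursively by $\xi_i=w_i\xi_{i^-}$. Its squared norm on level $l$ is $4^{-l}$ times its squared norm on all lower levels, root included. Hence
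$$
\sum_{i\in I}\xi_i^2=\frac{D^2}4\Big(\prod_{l=1}^m(1+4^{-l})-1\Big)\le\frac{D^2}4.
$$
The point $(2\xi,0,0)$ lies in $C$, has norm at most $D$, and is a zero of $F$.
\end{proof}

\noindent
Given a point of $C$, with $F$-value $(0,\varphi,\psi)$, call level $l$ {\em solved} if
\begin{equation}\label{solved}
\frac{\|\varphi^l\|^2}{n_l^2}+\|\psi^l\|^2<\frac{g_l^2}{n_l^2}.
\end{equation}
The next two lemmas show that each unsolved level adds to the residual, while each solved level forces the point deeper into the tree.

\begin{lem}\label{Lem:unsolved}
At every point of $C$,
$$
\res^2\ge\frac1{36}\sum_{l\ \rm unsolved}\frac{g_l^2}{n_l^2}.
$$
\end{lem}

\begin{proof}
The residual is the norm of $P_{C_0}(0,\varphi,\psi)$. By \eqref{P0} and $Q\le5\,{\rm Id}$,
$$
\res^2\ge\tfrac15\|\varphi-W^*\varphi\|^2+\|\psi\|^2.
$$
Put $d_{(a,l,j)}:=\varphi_{(a,l,j)}-q_l\varphi_{(a,l,j+1)}$. Then $\|d^l\|\ge\|\varphi^l\|/n_l$ and
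$$
\varphi-W^*\varphi=d-\sum_{l=1}^mf^{(l)},
$$
where $f^{(l)}_a:=\eta_l\varphi_{(a,l,0)}$ if $a\in I$ has level less than $l$, and $f^{(l)}_a:=0$ otherwise.

Since $\varphi_{(a,l,0)}=\sum_{j\ge0}q_l^jd_{(a,l,j)}$, the Cauchy--Schwarz inequality gives $\|f^{(l)}\|\le2^{-l}\|d^l\|$. Hence $\sum_l\|f^{(l)}\|\le\|d\|/\sqrt3$, and $\|\varphi-W^*\varphi\|\ge\frac25\|d\|$. It follows that $\res^2$ is at least $\frac1{36}$ times the sum over $l$ of the left-hand sides of \eqref{solved}.
\end{proof}

\noindent
Let $H_t$ be the subspace of those $(x,u,y)$ whose three components are supported on nodes of depth at most $t$.

\begin{lem}\label{Lem:depth}
At every point of $C\cap H_T$,
$$
\sum_{l\ \rm solved}2^ln_l\le T.
$$
\end{lem}

\begin{proof}
Let $\xi$ be as in \eqref{defC}. Since $\xi_i=(x_i+u_i)/2$ on $I$, it vanishes at depths greater than $T$. Let $\theta_l(t)$ be the norm of $\xi$ on the nodes, root included, of level at most $l$ and depth at least $t$. Let $t_l$ be the sum of $2^jn_j$ over the solved levels $j\le l$. We prove by induction that
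$$
\theta_l(t_l)\ge\rho_l.
$$
For $l=m$ this forces $t_m\le T$, which is the assertion.

For $l=0$ we have $\theta_0(0)=D/2\ge\rho_0$. If level $l$ is unsolved, then $\theta_l(t_l)\ge\theta_{l-1}(t_{l-1})\ge\rho_l$.

Suppose that level $l$ is solved. Then $\|\varphi^l+\mathrm{i}\psi^l\|<g_l$, so Lemma~\ref{Lem:Phi}(b) gives $\psi^l=g_lu^l/\rho_l$. By \eqref{solved}, $\|u^l\|<\rho_l/n_l$. Solving \eqref{defC} along each path of level $l$, we find
$$
\xi_{(a,l,j)}=\eta_lq_l^j\xi_a+\sum_{s=0}^jq_l^{j-s}u_{(a,l,s)}.
$$
As a vector in $\ell^2(I_l)$, the last sum has norm at most $n_l\|u^l\|<\rho_l$.

Now keep only the nodes $(a,l,j)$ for which $a$ has depth at least $t_{l-1}$ and $j\ge2^ln_l$. They have depth at least $t_l$. Using $q_l^{n_l}\ge\frac14$, we obtain
$$
\theta_l(t_l)\ge2^{-l}q_l^{2^ln_l}\theta_{l-1}(t_{l-1})-\rho_l\ge2^{-l}4^{-2^l}\rho_{l-1}-\rho_l\ge\rho_l.
$$
The last step holds because $\rho_l=8^{-2^l}\rho_{l-1}$ and $2^l\ge l+1$.
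\end{proof}

\noindent
We next hide the tree from the method. Let $\mathcal U$ be the group of isometries $U(x,u,y)=(Vx,Vu,Vy)$, where $V$ is an orthogonal operator on $\ell^2(I)$ that maps each $\ell^2(I_l)$ onto itself. Every $U\in\mathcal U$ commutes with $F$. Thus VI$(F,UC)$ is a rotated copy of VI$(F,C)$ with the same operator.

\begin{lem}\label{Lem:rot}
For every $N$-projection method there is $U\in\mathcal U$ such that its output on {\rm VI}$(F,UC)$ lies in $UH_{4N+3}$.
\end{lem}

\begin{proof}
Taking $\xi=0$ on $I$ in \eqref{defC} gives a point of $C\cap H_1$. The operator $W$ raises depth by one, $W^*$ lowers it by one, and $Q$ is diagonal. So \eqref{P0} gives $P_C(H_t)\subseteq H_{t+1}$ for $t\ge1$. Also $P_{UC}=UP_CU^{-1}$.

Regard the output as query number $N+1$. Starting from $U_0={\rm Id}$, we construct $U_k\in\mathcal U$ such that, on VI$(F,U_kC)$, the $j$-th query lies in $U_kH_{4j-1}$ for every $j\le k$.

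Given $U_{k-1}$, let $p$ be the $k$-th query on VI$(F,U_{k-1}C)$. Fix a level $l$, and restrict the three components of $U_{k-1}^{-1}p$ to the nodes of $I_l$ of depth greater than $4k-4$. These restrictions span a space of dimension at most three. The set $I_l$ contains nodes of each of the depths $4k-3$, $4k-2$ and $4k-1$. Hence there is $U'\in\mathcal U$ that fixes $H_{4k-4}$ pointwise and satisfies $U_{k-1}^{-1}p\in U'H_{4k-1}$.

Put $U_k:=U_{k-1}U'$. The earlier queries and their answers lie in $U_{k-1}H_{4k-4}$, and $U_k=U_{k-1}$ on $H_{4k-4}$. So these answers are unchanged, as are all values of $F$. The $k$-th query is therefore still $p$. The lemma holds with $U=U_{N+1}$.
\end{proof}

\noindent
We can now prove the main result.

\begin{thm}\label{Thm:main}
There are absolute constants $c_0,M_0>0$ such that, for every infinite-dimensional $H$, every modulus $\omega$, every $D>0$ and every $N\ge1$,
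$$
c_0\,\frac{\Omega_N}N\le R_N(\omega,D)\le M_0\,\frac{\Omega_N}N.
$$
The lower bound holds even if $C$ is required to be affine and the method knows $F$ completely.
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{Thm:upper}. By Lemmas~\ref{Lem:adm} and \ref{Lem:rot}, and since $4N+3\le T$, it is enough to bound the residual from below at an arbitrary point of $C\cap H_T$.

We have $2^ln_l\ge2T\pi_l$. By Lemma~\ref{Lem:depth}, the solved levels therefore have total weight $\sum\pi_l\le\frac12$. The levels with $T\pi_l<2^l$ have total weight at most $2^{m+1}/T\le\frac14$. The remaining levels have total weight at least $\frac14$. Each of them is unsolved and has $n_l\le4T\pi_l/2^l$, so
$$
\frac{g_l^2}{n_l^2}\ge\frac{(2^lg_l)^2}{16T^2\pi_l^2}=\frac{\Gamma^3\pi_l}{16T^2}.
$$
Lemma~\ref{Lem:unsolved} now gives $\res\ge\Gamma^{3/2}/(48T)$, and \eqref{Gam} finishes the proof.
\end{proof}

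\noindent
Step 3 of Algorithm~\ref{Alg} explores many directions between two projections. Our last theorem shows that a line search cannot replace it. Call a method {\em of search type} if it evaluates $F$ only in the affine hull of $x_0$ and the points that it has so far sent to $P_C$ or received from $P_C$. The methods of \cite{Korpelevich,Iusem} are of search type. So are those of \cite{Censor,Shehu}, if each iteration is charged one extra projection at its base point.

\begin{thm}\label{Thm:search}
There is an absolute constant $c_1>0$ such that every $N$-projection method of search type has worst-case residual at least $c_1\,\omega(D/\sqrt N)/\sqrt N$.
\end{thm}

\begin{proof}
We use a nonsymmetric variant of the maximum function of \cite{NY}. Let $C$ be the ball of radius $D$ about $0$. Put $n:=N+2$ and $s:=D/(2\sqrt n)$. Let $\Delta$ be the probability simplex in $\mathbb R^n$, and let $(Bp)_j:=p_1+\dots+p_j$. Then $\langle Bp,p\rangle\ge\frac12\|p\|^2$.

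For $\xi\in\mathbb R^n$, let $p(\xi)$ solve the variational inequality on $\Delta$ with operator $p\mapsto sBp-\xi$. Adding the inequalities for $\xi$ and $\xi'$ gives
$$
\langle p(\xi)-p(\xi'),\xi-\xi'\rangle\ge\tfrac s2\|p(\xi)-p(\xi')\|^2.
$$
For orthonormal vectors $e_1,\dots,e_n$, define
$$
F(x):=\frac{\omega(s)}2\sum_{j=1}^np_j(\xi)e_j,\qquad \xi_j:=\langle x,e_j\rangle.
$$
This mapping is monotone, and $\|F(x)-F(x')\|\le\omega(s)\min\{1,\|x-x'\|/s\}$. By \eqref{conc} it has modulus $\omega$. As $C$ is a ball of radius $D$, Assumption~\ref{Ass:VI} holds.

Every index $j$ with $p_j>0$ minimizes $s(Bp)_j-\xi_j$. Hence, if $\xi_j=0$ for all $j\ge k$, then $p_j=0$ for all $j>k$. Count the output as query $N+1$, and choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the first $k-1$ queries to $P_C$. All evaluations made before the $k$-th query lie in the span of those queries. Their values therefore depend only on $e_1,\dots,e_k$, so this choice is consistent.

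The output $x$, which we may assume to lie in $C$, has $\xi_n=0$. Comparing with the index $n$ shows that $\xi_j\ge-s$ whenever $p_j>0$. Thus $P:=\sum_jp_je_j$ satisfies $\langle P,x\rangle\ge-s$ and $\|P\|^2\ge1/n$. A nonzero normal vector at $x$ has the form $\lambda x$ with $\lambda>0$ and $\|x\|=D$, and then
$$
\|P+\lambda x\|^2\ge\frac1n-2\lambda s+\lambda^2D^2\ge\frac1n-\frac{s^2}{D^2}=\frac3{4n}.
$$
Therefore $\res(x)\ge\sqrt3\,\omega(s)/(4\sqrt n)$, and the claim follows from \eqref{conc}.
\end{proof}

\section{Examples}\label{Sec:Examples}

By Theorem~\ref{Thm:main}, the rate $O(1/N)$ is attainable if and only if
$$
\int_0^D\frac{\omega(t)^{2/3}}{\big(\log(D/t)\big)^{1/3}}\,\frac{dt}t<\infty.
$$
We evaluate \eqref{main} in three cases.

\begin{exm}
Let $\omega(t)=Mt^\nu$ with $0<\nu\le1$. Then $\Omega_N\asymp MD^\nu\min\{N,1/\nu\}$. Uniformly in $\nu$,
$$
R_N\asymp\frac{MD^\nu}{1+\nu N}.
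$$
The H\"older exponent affects only the constant in the rate. By Theorem~\ref{Thm:search}, methods of search type cannot improve on the order $N^{-(1+\nu)/2}$, so none of them is optimal when $\nu<1$.
\end{exm}

\begin{exm}
Let $\omega(t)=\min\{Lt,G\}$ with $G\le LD$. This describes a steep Lipschitz operator whose values differ by at most $G$. Then $\Omega_N\asymp G\min\{N,\,1+\log(LD/G)\}$. If $\epsilon/G$ is below a small absolute constant, the number of projections needed for residual $\epsilon$ is of order
$$
\frac G\epsilon\Big(1+\log\frac{LD}G\Big).
$$
The usual bound for Lipschitz operators is $LD/\epsilon$. Here the Lipschitz constant enters only through a logarithm, and this logarithm cannot be removed.
\end{exm}

\begin{exm}
Let $\omega(t)\asymp(1+\log(D/t))^{-p}$ for $t\le D$, where $p>0$. For $N\ge2$, with constants independent of $N$,
$$
R_N\asymp
\begin{cases}
N^{-1},&p>1,\\
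N^{-1}(\log N)^{3/2},&p=1,\\
N^{-p},&p<1.
\end{cases}
$$
The Douglas--Rachford bound $\omega(D/N)$ calls for a number of projections that is exponential in $\epsilon^{-1/p}$. The true number is polynomial in $1/\epsilon$.
\end{exm}

\section{Final Remarks}\label{Sec:Final}

We have determined, up to absolute constants and for every modulus of continuity, the number of projections needed to solve a monotone variational inequality to a given residual. Affine feasible sets are already as hard as arbitrary closed convex ones.

The result has three limitations. Algorithm~\ref{Alg} evaluates $F$ outside $C$, and we have shown only that the number of these evaluations is finite. Its parameters depend on $\omega$ and $D$. The lower bounds cover deterministic methods in infinite dimension. It would be useful to know whether a single parameter-free method can be optimal in both projections and evaluations for every modulus, and whether randomization changes \eqref{main}.

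\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{Lem:Phi}]
Put $\chi:=a+\mathrm{i}b$, where $a(r):=0$ and $b(r):=1$ for $r\le1$, and
$$
a(r):=\frac{2(r-1)}{r^2},\qquad b(r):=\frac{3r-2}{r^3}\qquad(r\ge1).
$$
The mapping $\Phi$ is continuous, and it is smooth off the unit sphere. A segment meets that sphere in at most two points. So monotonicity and the Lipschitz bound can be checked on the derivative. Inside the ball, $\Phi(w)=\mathrm{i}w$ and both are clear.

Let $r=\|w\|>1$. Write a direction as $d=(d_1+\mathrm{i}d_2)w/r+d'$, where $d_1,d_2$ are real and $d'$ is orthogonal to $w$ and $\mathrm{i}w$. Then $\Phi'(w)d=\chi d+\chi'd_1w$, and
$$
\langle\Phi'(w)d,d\rangle\ge(a+ra')d_1^2+rb'd_1d_2+ad_2^2.
$$
Here $a+ra'=2/r^2$ and $rb'=-6(r-1)/r^3$. Since $(r-1)/r^2\le\frac14$,
$$
(rb')^2=\frac{36(r-1)^2}{r^6}\le\frac{16(r-1)}{r^4}=4a(a+ra').
$$
The quadratic form is therefore nonnegative, and $\Phi$ is monotone.

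Moreover,
$$
\|\Phi'(w)\|\le a+b+r|a'|+r|b'|\le\tfrac12+1+2+\tfrac89<5.
$$
We also have $ra\le2$ and $rb\le\frac98$, so $\|\Phi\|<\frac52$ everywhere. This proves (a).

Finally, $rb\ge1$ for $1\le r\le2$, and $ra\ge1$ for $r\ge2$. Hence $\|\Phi(w)\|<1$ forces $\|w\|<1$, which proves (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, NeurIPS, 2018.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.

\bibitem{Cai} Y. Cai, A. Oikonomou and W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, ICML, 2024.

\bibitem{Censor} Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011).

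\bibitem{CN} A. Chakraborty and A. Nedi\'c, Popov mirror-prox method for variational inequalities, arXiv:2507.23395.

\bibitem{CRSN} A. Chakraborty, A. Rodomanov, S. U. Stich and A. Nedi\'c, Universal extra-gradient method for stochastic variational inequalities, arXiv:2611.29407.

\bibitem{CP} A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011).

\bibitem{ChenLuo} L. Chen and L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, J. Mach. Learn. Res. 25 (2024).

\bibitem{DangLan} C. D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Comput. Optim. Appl. 60 (2015).

\bibitem{Diakonikolas} J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, COLT, 2020.

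\bibitem{Iusem} A. N. Iusem and B. F. Svaiter, A variant of Korpelevich's method for variational inequalities with a new search strategy, Optimization 42 (1997).

\bibitem{Kim} D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021).

\bibitem{KF} D. Kim and J. A. Fessler, Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions, J. Optim. Theory Appl. 188 (2021).

\bibitem{Korpelevich} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. Mat. Metody 12 (1976).

\bibitem{LanOuyang} G. Lan and Y. Ouyang, Mirror-prox sliding methods for solving a class of monotone variational inequalities, preprint, 2021.

\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979).

\bibitem{Nemirovsky} A. S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992).

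\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, {\em Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nesterov} Yu. Nesterov, {\em Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{OX} Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021).

\bibitem{Shehu} Y. Shehu, O. S. Iyiola, X.-H. Li and Q.-L. Dong, Convergence analysis of projection method for variational inequalities, arXiv:2101.09081.

\bibitem{Solodov} M. V. Solodov and B. F. Svaiter, A new projection method for variational inequality problems, SIAM J. Control Optim. 37 (1999).

\bibitem{Thekumparampil} K. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh, Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method, NeurIPS, 2020.

\bibitem{YKSR} T. Yoon, J. Kim, J. J. Suh and E. K. Ryu, Optimal acceleration for minimax and fixed-point problems is not unique, ICML, 2024.

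\bibitem{YoonRyu} T. Yoon and E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, ICML, 2021.

\end{thebibliography}

\end{document}
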